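# Category, Measure, Inductive Inference: A Short Proof of the Triality Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Triality Theorem of Freivalds and Smith [FS97] concerns three ways in which a set of recursive functions can be small: it can have effective measure 0, be effectively meager, or be identifiable. The theorem says that permutations of the recursive functions turn these notions into one another.

We give a short, self-contained proof, in which each notion becomes "meets only finitely many columns of $\mathbb N\times\mathbb N$." Neither Lisagor's decomposition theorem nor the hypothesis that the identification type is powerful is needed. The original proof tacitly uses one further property of the identification type. We show that this property is necessary and sufficient for the conclusion, and that without it the theorem as printed has a counterexample. Thus our proof covers every case in which the theorem is true.

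## 1 Introduction

Measure and category are the two classical ways of saying that an infinite set is negligible. They can disagree completely about a particular set, yet their general theories run in parallel. W. Sierpiński [Sie34] and P. Erdős [Erd43] explained why.

**Theorem 1 (Sierpiński–Erdős)** *Under the Continuum Hypothesis, there is a permutation of the reals, equal to its own inverse, which exchanges the sets of measure 0 with the sets of the first category.*

Both notions have effective versions [Meh73, Lis81, Lut90], which were compared with Gold's notion of learning [Gol67] in [FFG⁺95]. R. Freivalds and C. Smith then proposed identifiability as a third partner in the duality. Their Triality Theorem [FS97, Theorem 7] asserts that, for every "smooth" and "powerful" identification type, three mappings carry the three kinds of small sets cyclically onto one another.

Their proof is the only one we know of. It cuts the recursive functions into three regions, using a large identifiable set and a theorem of Lisagor [Lis81]. It then partitions each region in two ways, and defines and verifies each mapping in three cases. This follows the pattern of Erdős's argument, where the space is cut up so that one mapping can work in both directions.

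The Triality Theorem, however, allows three different mappings, so Sierpiński's older and easier plan suffices (for both, see [Oxt71, Chapter 19]). We put coordinates on the whole space once for each notion, and let the mappings be the changes of coordinates. The entire proof is in Section 3. It includes the required facts about measure and category, which are asserted without verification in [FS97].

The statement needs one correction. Through its unproved Corollary 5, the argument in [FS97] assumes the following.

> $(*)$ Every identifiable set is disjoint from some infinite identifiable set.

We prove that, for a smooth type, the three mappings exist if and only if $(*)$ holds. Section 4 examines the six types proposed as smooth in [FS97]. For five of them, $(*)$ follows from smoothness in a few lines. The sixth depends on a programming system, and for a suitable system it is smooth and powerful but violates $(*)$. So no proof can avoid this condition.

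## 2 Technical Preliminaries

Let $\mathcal R$ be the countable set of $\{0,1\}$ valued total recursive functions. We regard its members as infinite binary strings. Juxtaposition denotes concatenation, and $\sigma\sqsubseteq f$ means that $f$ begins with $\sigma$.

A *martingale* is a function $d$ from $\{0,1\}^\star$ to the nonnegative rationals with $d(\sigma0)+d(\sigma1)=2d(\sigma)$. It *succeeds* on $f$ if it is unbounded on the initial segments of $f$.

**Definition 1** *A set $E\subseteq\mathcal R$ has* effective measure 0, *or is* null, *if some recursive martingale succeeds on all its members. It is* effectively meager, *or simply* meager, *if there are uniformly recursive maps $h_k:\{0,1\}^\star\to\{0,1\}^\star$ with $\sigma\sqsubseteq h_k(\sigma)$ for all $k$ and $\sigma$, such that for each $f\in E$ some $k$ satisfies $h_k(\sigma)\not\sqsubseteq f$ for all $\sigma$.*

The term *identification type* is informal in [FS97], where it means a variant of Gold's model. We use only the fact that a type $I$ has countably many learners. Each learner identifies some subset of $\mathcal R$, and a set is *$I$-identifiable* if one learner identifies all its members. A learner may be, for instance, a machine, a finite team, or a probabilistic machine with a rational lower bound on its chance of success.

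**Definition 2** [FS97] *A type $I$ is* smooth *if the $I$-identifiable sets include the finite sets, exclude $\mathcal R$, and are closed under subsets and finite unions. It is* powerful *if some $I$-identifiable set is neither null nor meager.*

## 3 The Triality Theorem

Call a family $G$ of subsets of $\mathcal R$ *ample* if

* (G1) $G$ contains the singletons and is closed under subsets and finite unions;
* (G2) there are $K_0,K_1,\ldots\in G$ such that each member of $G$ lies in some $K_n$; and
* (G3) each member of $G$ is disjoint from some infinite member of $G$.

The first lemma is not new. It is essentially Lemma 2 of [FS97], with a shorter proof. In the theory of ideals it is the familiar description of $\mathrm{Fin}\times\emptyset$ (compare [Kan06, Section 8]).

**Lemma 2** *If $G$ is ample, there is a bijection $\alpha:\mathcal R\to\mathbb N\times\mathbb N$ such that $E\in G$ iff $\alpha(E)$ meets only finitely many columns $\{n\}\times\mathbb N$.*

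Proof: We define $X_0,X_1,\ldots\in G$ in turn. Let $Y_n=\bigcup_{i<n}X_i$, use (G3) to choose an infinite $D_n\in G$ disjoint from $Y_n$, and put
$$X_n=(K_n\cup D_n)-Y_n .$$
The sets $X_n$ are infinite and pairwise disjoint, and $K_n\subseteq Y_{n+1}\in G$. Hence $E\in G$ iff $E$ is covered by finitely many of them. In particular every singleton is covered, so they partition $\mathcal R$. Let $\alpha$ map each $X_n$ bijectively onto $\{n\}\times\mathbb N$. ☒

The next lemma uses the standard diagonalizations showing that $\mathcal R$ is neither null nor meager [Meh73, Lut90]. We run them from all the strings $0^n1$ at once. A *comb* is a set $\{g_0,g_1,\ldots\}\subseteq\mathcal R$ such that $0^n1\sqsubseteq g_n$ for each $n$, and $g_n(x)$ is a recursive function of $(n,x)$. Every comb is infinite.

**Lemma 3** *The null sets and the meager sets are ample families. Moreover, each null or meager set is disjoint from some comb.*

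Proof: (G1) Closure under subsets is immediate. For a union, add the two martingales or interleave the two sequences of maps. A singleton $\{f\}$ is null by the martingale that always stakes everything on the next bit of $f$. It is meager by the map that appends the bit $1-f(|\sigma|)$ to $\sigma$.

(G2) There are countably many recursive martingales and countably many uniformly recursive sequences $\{h_k\}$. For each one, take the largest set that it shows to be null or meager.

(G3) Every comb is null: bet nothing until the first 1 appears, and after $0^n1$ always stake everything on the next bit of $g_n$. Every comb is meager: given $\sigma$, find the $n$ with $0^n1\sqsubseteq\sigma1$, and let each $h_k(\sigma)$ be $\sigma1$ followed by the bit $1-g_n(|\sigma|+1)$. No member of the comb begins with this string.

It remains to find a comb disjoint from a given null or meager set $E$.

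If $d$ shows that $E$ is null, build $g_n$ from $0^n1$ by repeatedly appending the least bit that does not increase $d$. Such a bit exists by the martingale equation. Then $d$ is bounded along $g_n$, so $g_n\notin E$.

If $\{h_k\}$ shows that $E$ is meager, let $g_n$ be the limit of the strings $\sigma_0=0^n1$ and $\sigma_{k+1}=h_k(\sigma_k)0$. Then $h_k(\sigma_k)\sqsubseteq g_n$ for every $k$, so $g_n\notin E$.

Both constructions are recursive uniformly in $n$, so they produce combs. ☒

**Theorem 4 (Triality)** *Let $I$ be a smooth identification type, powerful or not. Then $I$ satisfies $(*)$ if and only if there are one-to-one mappings $\phi,\psi,\eta:\mathcal R\to\mathcal R$ such that, for all $f\in\mathcal R$ and $E\subseteq\mathcal R$:*

1. *$\eta(\psi(\phi(f)))=\psi(\phi(\eta(f)))=\phi(\eta(\psi(f)))=f$,*
2. *$E$ is $I$-identifiable iff $\phi(E)$ is meager,*
3. *$E$ is meager iff $\psi(E)$ is null, and*
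4. *$E$ is null iff $\eta(E)$ is $I$-identifiable.*

Proof: Assume $(*)$. The $I$-identifiable sets are ample: smoothness gives (G1), the countably many learners give (G2), and $(*)$ is (G3). By Lemma 3, the meager sets and the null sets are ample too. Let $\alpha,\beta,\gamma$ be the bijections of Lemma 2 for the identifiable, meager and null sets, respectively, and put
$$\phi=\beta^{-1}\circ\alpha,\qquad \psi=\gamma^{-1}\circ\beta,\qquad \eta=\alpha^{-1}\circ\gamma .$$
Assertion 1 follows by cancellation. Since $\alpha(E)=\beta(\phi(E))$, both sides of assertion 2 say that this set meets only finitely many columns. In the same way, assertions 3 and 4 follow from $\beta(E)=\gamma(\psi(E))$ and $\gamma(E)=\alpha(\eta(E))$.

Conversely, by assertions 1 and 2, $\phi$ is a bijection taking the identifiable sets exactly onto the meager sets. The latter are ample, hence so are the former. In particular $(*)$ holds. ☒

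The last paragraph shows that the conclusion also forces (G2). So nothing was lost by our convention that a type has countably many learners.

**Remark.** The proof of Corollary 3 in [FS97] mentions *partial* recursive martingales, while treating the null sets as closed under unions. Theorem 4 also holds if "null" means "covered by the success sets of finitely many partial recursive martingales." As usual, such a martingale is defined at $\sigma0$ iff it is defined at $\sigma1$, and only if it is defined at $\sigma$.

Only (G3) needs a new argument. Choose a string $\tau$ at which as many of the given martingales as possible are undefined. These succeed on no extension of $\tau$, and the others are defined on all extensions of $\tau$. Let $d$ be the sum of the others. Lemma 3 gives a comb $\{g_n\}$ on which the total martingale $\sigma\mapsto d(\tau\sigma)$ never succeeds. Then $\{\tau g_n:n\in\mathbb N\}$ is the required infinite null set.

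## 4 Suitable Identification Types

This section is not used in the proof of Theorem 4. It shows that $(*)$ is automatic for the usual types, but cannot be omitted in general.

**Lemma 5** *A smooth type satisfies $(*)$ provided that*

* *(a) whenever $E$ is identifiable, so is $E'=\{f:0f\in E\}$, and*
* *(b) for each $g\in\mathcal R$, the set $C_g=\{0^n1g:n\in\mathbb N\}$ is identifiable.*

Proof: Let $E$ be identifiable. If some $C_g-E$ is infinite, it is the set we need, so suppose that all are finite. The sets $C_g$ partition $\mathcal R-\{0^\infty\}$, and $\mathcal R-E$ is infinite by smoothness. Hence infinitely many of the sets $C_g-E$ are nonempty. In each of these, the member with the most leading zeros belongs to $E'$. Thus $E'-E$ is infinite, identifiable and disjoint from $E$. ☒

Five of the types proposed as smooth in [FS97] are variants of $EX$, identification in the limit. They are identification by finite teams, identification with positive probability, procrastination of mind changes, procrastination of anomalies, and reliable identification. In the last of these, a machine may converge only on functions that it identifies.

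**Corollary 6** *The mappings of Theorem 4 exist for every smooth type among these five.*

Proof: For (a), let $s$ be a one-to-one recursive function such that program $s(p)$ on input $x$ runs program $p$ on input $x+1$. Replace each machine $M$ by one that, given $f$, runs $M$ on $0f$ and outputs $s(p)$ in place of $p$. Team size, coin tosses, counters, mind changes and convergence are unaffected. Also, $s(p)$ makes no more errors on $f$ than $p$ makes on $0f$.

For (b), wait until an initial segment $0^n1$ has been read, and output a single program for $0^n1g$. In the reliable case, also output a new program at every step at which the data are all zeros or begin no member of $C_g$. ☒

Reliable identification is smooth but not powerful [FS97, Section 4], so it was outside the scope of the original theorem.

The sixth type is $RMCEX_\varphi$, where $\varphi$ is an acceptable programming system. A machine reads $f$ and outputs pairs $p/c$, where $p$ is a program and $c\in[0,1]$ is a rational belief level. It *accepts* $p$ if the levels attached to $p$ have supremum 1. It is an $RMCEX_\varphi$ learner if, on each $f\in\mathcal R$, the levels of each program are nondecreasing and nothing is accepted except possibly the minimal $\varphi$-index of $f$. It identifies $f$ if it does accept that index.

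The idea of designing a programming system to obstruct the learning of minimal indices is due to Freivalds (see [Fre90]). The set $U$ below is a variant of the self-describing functions [BB75].

**Theorem 7** *For some acceptable programming system $\varphi$, the type $RMCEX_\varphi$ is smooth and powerful but violates $(*)$. Hence the mappings of Theorem 4 do not exist for it.*

Proof: Fix an acceptable system $\theta$, a recursive pairing $\langle\cdot,\cdot\rangle$, and an effective list $M_0,M_1,\ldots$ of all machines that output pairs $p/c$. A machine reading a partial function waits forever at the first undefined value. The relation "$M_i$ accepts $p$ on $\theta_e$" is $\Pi^0_2$.

Cut $\mathbb N$ into consecutive blocks, block $e$ having $2e+2$ elements. Call the first $e+1$ of them *special*, and name the others $q_{e,0}>q_{e,1}>\cdots>q_{e,e}$. Give each index $p$ in block $e$ a target function $t_p$ and a condition, as follows.

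* A special index $s$ has target $t_s(x)=\theta_e(\langle s,x\rangle)$. Its condition is that $t_s$ begins with $0^s1$ and none of $\theta_0,\ldots,\theta_{e-1}$ does.
* The index $q_{e,j}$ has target $\theta_e$. Its condition is that at least $j$ of the machines $M_0,\ldots,M_{e-1}$ accept, on $\theta_e$, some $q_{e,k}$ with $k<j$.

The conditions are uniformly $\Pi^0_2$, so write that of $p$ as $\forall x\,\exists y\,Q(p,x,y)$ with $Q$ recursive. Let $\varphi_p(x)=t_p(x)$ if $\exists y\,Q(p,x,y)$, and let it be undefined otherwise. Then $\varphi_p=t_p$ if the condition holds, and $\varphi_p$ is not total if it fails. Since $\varphi_{q_{e,0}}=\theta_e$, the system $\varphi$ is acceptable. Put
$$U=\mathcal R\cap\{\varphi_s:s\text{ is special}\}.$$

If $s$ is special, lies in block $e$, and $\varphi_s\in\mathcal R$, then $s$ is the minimal index of $\varphi_s$. Indeed, a total $\varphi_p$ with $p<s$ either begins with $0^p1$ or is one of $\theta_0,\ldots,\theta_{e-1}$. In neither case does it begin with $0^s1$.

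We claim that *$E$ is identifiable iff $E-U$ is finite.* Suppose that $E-U$ is finite. Let $P$ be the recursive set consisting of the special indices and the minimal indices of the members of $E-U$. Working on all $p\in P$ in parallel, output $p/(1-2^{-m})$, for $m=1,2,\ldots$ in turn, upon verifying that $\varphi_p$ agrees with the input $f$ below $m$. This machine accepts $p$ iff $p\in P$ and $\varphi_p=f$, and such a $p$ is minimal. So it is a learner, and it identifies $E$.

Conversely, suppose that a learner $M_i$ identifies $f\in\mathcal R-U$. The minimal index of $f$ is some $q_{e,j}$, whose condition holds, and $f=\theta_e$. On $f$, the machine $M_i$ accepts only $q_{e,j}$, so it is not among the machines counted in that condition. If $i<e$, counting $M_i$ as well shows that $j+1\le e$ and that the condition of $q_{e,j+1}$ holds. This gives a smaller index for $f$, a contradiction. Hence $f\in\{\theta_0,\ldots,\theta_i\}$, and the claim follows.

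The set $\mathcal R-U$ is infinite, since it contains $0^q10^\infty$ for every nonspecial $q$. By the claim, the type is smooth, and $(*)$ fails for the identifiable set $U$.

Finally, let $\{g_n\}$ be a comb, and choose $e$ with $g_n(x)=\theta_e(\langle n,x\rangle)$. Each of $\theta_0,\ldots,\theta_{e-1}$ spoils the condition of at most one of the $e+1$ special indices in block $e$. For a remaining index $s$, we have $g_s=\varphi_s\in U$. Thus $U$ meets every comb. By Lemma 3 it is neither null nor meager, so the type is powerful. ☒

## 5 Applications

For a smooth type satisfying $(*)$, Theorem 4 makes the three structures $(\mathcal R,G)$ isomorphic, where $G$ is the family of identifiable, meager or null sets. A purely set-theoretic assertion about one of them therefore holds for all three or for none. This is the Triality Principle of [FS97].

The effective Lusin and Sierpiński sets of [FS97, Section 5] can be read off directly from Lemma 2. If $G$ is ample and $E\notin G$, then $E$ meets infinitely many of the sets $X_n$. Choose one point from each nonempty $E\cap X_n$. The result is an infinite subset of $E$ that has no infinite subset in $G$.

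## 6 Directions for Further Research

In view of Theorem 7, it is natural to ask for which acceptable systems $\varphi$ the type $RMCEX_\varphi$ satisfies $(*)$. By Theorem 4, these are exactly the systems for which this type, when smooth, admits triality.
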